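# A Cheeger Inequality for Convex Combination Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex combination belief propagation converges on every graph. We ask how much its fixed point reveals about the energy it is meant to minimize. The min-sum fixed point defines a lower bound $L$ on the minimum energy per edge. Suppose the pairwise cost is a metric of diameter $D$ on $m$ labels. We show that adding one common random bias to all messages yields a labeling of expected energy at most $L+O(\sqrt{LD\log m})$ as the discount tends to one, for any graph and any unary costs. The square root and the logarithm are both necessary. For general pairwise costs, a small lower bound guarantees a labeling of small energy exactly when arc consistency solves the associated constraint problem.

## 1 Introduction

Many inference problems in graphical models amount to minimizing an energy made of unary and pairwise costs. Min-sum belief propagation (BP) solves this problem on trees, but on other graphs it may oscillate. Grim and Felzenszwalb (2021) removed the oscillation by replacing the sum of incoming messages with a discounted convex combination [1]. Their algorithm, *convex combination belief propagation* (CCBP), always has a unique and globally attractive fixed point.

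The meaning of this fixed point is less clear. Even on a tree, each belief is a min-marginal of a different energy, and [1] notes the absence of an error bound. In fact, minimizing the beliefs can return the labeling of *maximum* energy (Example 1). Does the fixed point nevertheless contain a good labeling, and how good?

We present a decoding rule that answers this question for metric pairwise costs. Every node adds the same random function of the label to its messages before minimizing. Let $L$ be the lower bound defined by the fixed point, and let $L^*$ be its lower limit as the discount tends to one. We prove that the energy per edge $\mathcal E$ satisfies

$$L^*\le\min_x\mathcal E(x)\le L^*+60\sqrt{\kappa L^*},$$

where $\kappa\le\frac32D\log_2m$ depends only on the covering numbers of the labels (Theorem 1). The last term is optimal up to a universal constant for the Potts, linear and truncated linear metrics. For every other metric it is optimal up to a factor $O(1+\log\log m)$ (Theorem 2). This is the form of Cheeger's inequality [2], with the common bias in the role of the sweep threshold. We also characterize the pairwise costs that admit any guarantee of this kind (Theorem 3).

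Felzenszwalb and Svaiter (2019) is the closest earlier work [3]. They showed that the fixed points of two related diffusion maps give lower bounds on the energy, and interpreted one map as optimal control along a random walk. Our Lemma 1 adapts these observations to CCBP. Their bounds are one-sided. Frey and Koetter (2001) and Jian and Pfister (2014) proved that attenuated decoders return the maximum likelihood codeword when the fixed point is consistent [4, 5]. Our guarantee needs no assumption on the fixed point.

Kleinberg and Tardos (2002) approximated metric labeling by linear programming [6], with ratio $O(\log m)$ when combined with [7]. Our aim is to determine what the much simpler CCBP iteration achieves, and we do not improve that ratio. Kun et al. (2012) and Dalmau and Krokhin (2013) showed that linear programming robustly solves constraint problems of width one [8, 9]. We show that the CCBP bound, which never exceeds the linear programming bound, already suffices for pairwise constraints.

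The bias is built from the exponential shifts of Miller, Peng and Xu (2013) [10], combined across scales as in Dudley's chaining [11]. Buchbinder, Naor and Schwartz (2013) used shared exponential noise to round linear programs [12]. The new ingredients here are an isolation lemma for Lipschitz biases and an identity that such biases satisfy at the CCBP fixed point.

Section 2 sets up notation. Section 3 introduces the decoding rule and proves the inequality and its tightness. Section 4 treats arbitrary potentials. Appendix B gives an analogous result for metrical task systems.

## 2 Background

### 2.1 Energy Minimization

Let $G=(V,E)$ be a finite simple graph in which node $i$ has neighbors $N(i)$ and degree $d(i)$. We assume $d(i)\ge2$, since pendant trees can be absorbed into the unary costs by dynamic programming. Let $\Omega$ be a set of $m\ge2$ labels. The costs $g_i(a)$ and $h_{ij}(a,b)=h_{ji}(b,a)$ are non-negative.

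For a directed edge $e=(i,j)$ we write $g_e=g_i$ and $h_e=h_{ij}$. Brackets $\langle\cdot\rangle$ denote the average over directed edges. The energy per edge is

$$\mathcal E(x)=\big\langle g_i(x_i)+h_{ij}(x_i,x_j)\big\rangle=\frac1{|E|}\Big(\sum_{i\in V}\frac{d(i)}2g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j)\Big).$$

Any pairwise energy takes this form after rescaling its unary costs.

Given a metric $\rho$ on $\Omega$ with diameter $D$, define

$$U(x)=\langle g_i(x_i)\rangle,\qquad M(x)=\langle\rho(x_i,x_j)\rangle.$$

In *metric labeling* we have $h_{ij}=\rho$, so $\mathcal E=U+M$. Throughout, $\log$ has base two.

**Definition 1.** Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover $\Omega$. With $r_k=2^{-k-2}D$, let

$$\kappa=\Big(\sum_{k\ge1}\sqrt{r_k\log\mathcal N(r_k)}\Big)^2,\qquad\sigma=\sup_{r>0}\,r\log\mathcal N(r).$$

Our upper bound involves $\kappa$ and our lower bound involves $\sigma$. The two are always close.

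**Proposition 1.**

1. We have $\kappa\le\frac32D\log m$ and $\kappa\le\sigma(3+\log\log m)^2$.
2. Some $X\subseteq\Omega$ with $|X|\ge2$ satisfies $\operatorname{sep}(X)^2\log|X|/\operatorname{diam}(X)\ge\sigma/8$, where $\operatorname{sep}(X)$ is the smallest distance between distinct points of $X$.
3. For $\rho(a,b)=\min(|a-b|,T)$ on $\{1,\dots,m\}$ with $1\le T\le m-1$, both $\kappa$ and $\sigma$ are $\Theta(T\log(2m/T))$. This includes the Potts metric ($T=1$) and the linear metric ($T=m-1$).

The proof is in Appendix A.

### 2.2 Min-Sum Algorithm

We use the uniform weights suggested in [1]. Let $P(e,e')=1/(d(i)-1)$ when $e=(i,j)$ and $e'=(k,i)$ with $k\ne j$, and let $P(e,e')=0$ otherwise. This matrix is doubly stochastic. When $e'$ appears inside $\langle\cdot\rangle$, we also average over $e'\sim P(e,\cdot)$. Thus $\langle\phi_{e'}\rangle=\langle\phi_e\rangle$ for every function $\phi$ on directed edges.

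**Definition 2.** For $\gamma\in(0,1)$, the CCBP fixed point is the unique solution of

$$\mu_e(b)=\min_a\{f_e(a)+h_e(a,b)\},\qquad f_e=g_e+\gamma\sum_{e'}P(e,e')\mu_{e'}.\tag{1}$$

Its *value* is $L=(1-\gamma)\langle\min_b\mu_e(b)\rangle\ge0$.

The solution exists and is unique because the update is a contraction [1]. The usual decoding minimizes each belief $b_j=g_j+\sum_{i\in N(j)}\mu_{ij}$. The next example shows that this rule has no guarantee.

**Example 1.** Let $G$ be bipartite with sides $s_i\in\{-1,1\}=\Omega$. Let $h_{ij}(a,b)=\mathbf 1[a\ne b]$ and $g_i(a)=\varepsilon\mathbf 1[a\ne s_i]$, where $0<\varepsilon\le1$. Substitution in (1) verifies that

$$\mu_{ij}(s_i)=\frac{\gamma\varepsilon}{1-\gamma^2},\qquad\mu_{ij}(-s_i)=\frac{\varepsilon}{1-\gamma^2}.$$

Hence $b_j(-s_j)-b_j(s_j)=\varepsilon-d(j)\varepsilon/(1+\gamma)<0$. For every $\gamma$ the beliefs select $x=-s$, which has the maximum energy $1+\varepsilon$. A constant labeling has energy $\varepsilon/2$.

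### 2.3 Online Strategies

Let $e_0,e_1,\dots$ be the Markov chain with transition matrix $P$ and a uniform start. Then $e_t=(v_t,v_{t-1})$, where $(v_t)$ is the stationary non-backtracking walk on $G$.

An *online strategy* chooses a label $A_t$ from $e_0,\dots,e_t$ and independent randomness. Its initial label $A_{-1}$ may depend on $e_0$. At time $t$ it pays $c_t=g_{e_t}(A_t)+h_{e_t}(A_t,A_{t-1})$.

**Lemma 1.** Every online strategy satisfies $L\le\liminf_n\frac1n\sum_{t<n}\mathbb Ec_t$. In particular, $L\le\min_x\mathcal E(x)$.

*Proof.* Let $z_t=\mathbb E\mu_{e_t}(A_{t-1})$. Equation (1) and the Markov property give

$$z_t\le\mathbb Ec_t+\gamma z_{t+1}.\tag{2}$$

Since $e_t$ is uniform, $L\le(1-\gamma)z_t\le\mathbb Ec_t+\gamma(z_{t+1}-z_t)$. The sequence $z_t$ is bounded, so averaging over $t$ proves the first claim. For the second, take $A_t=x_{v_t}$. ∎

## 3 A Cheeger Inequality

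In this section we assume $h_{ij}(a,a)=0$ and $h_{ij}\ge\rho$, and we write $\delta=L+(1-\gamma)D$.

### 3.1 Biased Decoding

Call two edges equivalent if they share a node of degree two, and take the transitive closure. Each class is a path or a cycle, possibly a single edge, which we call a *thread*.

**Definition 3.** Given a *bias* $\xi:\Omega\to\mathbb R$, let

$$a_e=\arg\min_a\{f_e(a)+\xi(a)\},$$

with ties broken in a fixed order. In *biased decoding*, each node $i$ picks a neighbor $j$ and sets $x_i=a_{ij}$. A node of degree at least three picks uniformly at random. Each thread is oriented by a fair coin, and a node of degree two picks its successor. These random choices are independent of each other and of $\xi$.

The energy of $x$ is controlled by the labels on consecutive directed edges. Let $\tau=\langle\rho(a_e,a_{e'})\rangle$.

**Lemma 2.** For any fixed labels $(a_e)$, we have $\mathbb EU(x)=\langle g_e(a_e)\rangle$ and $\mathbb EM(x)\le3\tau$.

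*Proof.* The first claim holds because the neighbor picked by each node is uniform.

For an edge oriented from $i$ to $j$, use $\rho(x_i,x_j)\le\rho(x_i,a_{ij})+\rho(a_{ij},x_j)$. Grouping terms by node gives $|E|\,M(x)\le\sum_iW_i$, where

$$W_i=\sum_{j:\,i\to j}\rho(x_i,a_{ij})+\sum_{j:\,j\to i}\rho(a_{ji},x_i).$$

Let $\tau_i$ be the average of $\rho(a_{ki},a_{ij})$ over ordered pairs of distinct neighbors $k,j$ of $i$. Since $2|E|\tau=\sum_id(i)\tau_i$, it suffices to prove $\mathbb EW_i\le\frac32d(i)\tau_i$.

If $d(i)=2$, the first sum vanishes and $\mathbb EW_i=\tau_i$. If $d(i)\ge3$, then $\mathbb EW_i$ is $d(i)/2$ times the average of

$$\rho(a_{ij'},a_{ij})+\rho(a_{ji},a_{ij'})$$

over $j,j'\in N(i)$. Consider first the pairs with $j\ne j'$. The second term averages to $\tau_i$. The first averages to at most $2\tau_i$, by the triangle inequality through $a_{ki}$ for a uniform neighbor $k\notin\{j,j'\}$.

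When $j=j'$ the first term is zero. The second is at most $\rho(a_{ji},a_{ik})+\rho(a_{ik},a_{ij})$ for a uniform neighbor $k\ne j$. By the previous case, this also averages to at most $3\tau_i$. ∎

### 3.2 Isolating Biases

The bias has two jobs. It must be Lipschitz, so that it is compatible with the minimization in (1). It must also make labels far from the minimizer expensive.

**Definition 4.** A random 1-Lipschitz function $\xi$ on $(\Omega,\rho)$ is *$K$-isolating* if the following holds. For every fixed $f:\Omega\to\mathbb R$, every minimizer $\hat a$ of $f+\xi$, and every random label $A$,

$$\big(\mathbb E\rho(\hat a,A)\big)^2\le K\,\mathbb E\big[(f+\xi)(A)-(f+\xi)(\hat a)\big].$$

The label $A$ may depend on $\xi$.

We begin with a single scale. The tail estimate in the next proof is Lemma 4.4 of [10].

**Lemma 3.** For $n\ge2$ and $r>0$ there is a random vector $Z\in[0,r]^n$ with the following property. Let $F\in\mathbb R^n$ be independent of $Z$, and let $\Delta$ be the gap between the two smallest entries of $F+Z$. Then every event $B$ satisfies

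$$\mathbb E[\Delta\mathbf 1_B]\ge\frac{r}{6\log n}\,\mathbb P(B)^2.$$

*Proof.* Let $Y_1,\dots,Y_n$ be independent exponential variables of rate $\beta=\ln(2n)/r$. Fix $F$ and all coordinates except $Y_c$. There is a threshold $\theta$ such that $c$ is the unique minimizer of $F-Y$ exactly when $Y_c>\theta$, and then the gap is $Y_c-\theta$. We have $\mathbb P(Y_c>\theta+t)\ge e^{-\beta t}\mathbb P(Y_c>\theta)$. Summing over $c$ shows that the gap is at most $t$ with probability at most $\beta t$.

The event $\max_cY_c\le r$ has probability at least $1/2$. Condition on it and put $Z_c=r-Y_c$. Then $\mathbb P(\Delta\le t)\le2\beta t$, so

$$\mathbb E[\Delta\mathbf 1_B]\ge\int_0^\infty(\mathbb P(B)-2\beta t)_+\,dt=\frac{\mathbb P(B)^2}{4\beta}.$$

Finally, $4\ln(2n)\le6\log n$. ∎

**Example 2.** For the Potts metric, take $\xi=Z$ with $n=m$ and $r=1$. Lemma 3 with $B=\{A\ne\hat a\}$ shows that this bias is $(6\log m)$-isolating.

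Next we extend this example to any metric by using one layer of noise at each scale.

**Lemma 4.** Every finite metric space has a $384\kappa$-isolating bias.

*Proof.* Let $T_k$ be the set of centers of a cover by $n_k=\mathcal N(r_k)\ge2$ balls of radius $r_k$. Draw independent vectors $Z_k\in[0,r_k]^{T_k}$ from Lemma 3, and define

$$\xi_k(a)=\min_{c\in T_k}\{\rho(a,c)+Z_k(c)\},\qquad\alpha_k=\sqrt{\frac{r_k\log n_k}{\kappa}},\qquad\xi=\sum_{k\ge1}\alpha_k\xi_k.$$

Each $\xi_k$ is 1-Lipschitz with values in $[0,2r_k]$, and $\sum_k\alpha_k=1$. Hence $\xi$ is 1-Lipschitz. Let $c_k(a)$ attain the minimum in $\xi_k(a)$. Then $\rho(a,c_k(a))\le2r_k$.

Fix $f$ and $k$. For $c\in T_k$ put

$$F_k(c)=\min_a\Big\{\rho(a,c)+\frac1{\alpha_k}\Big(f(a)+\sum_{l\ne k}\alpha_l\xi_l(a)\Big)\Big\}.$$

This vector is independent of $Z_k$. By its definition,

$$(f+\xi)(a)\ge\alpha_k(F_k+Z_k)(c_k(a)),\qquad\min(f+\xi)=\alpha_k\min(F_k+Z_k).$$

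In particular, $c_k(\hat a)$ minimizes $F_k+Z_k$. Let $\Delta_k$ be the gap between the two smallest entries of this vector, and let $J=(f+\xi)(A)-(f+\xi)(\hat a)$. Then $J\ge\alpha_k\Delta_k$ whenever $c_k(A)\ne c_k(\hat a)$.

The events $B_k=\{4r_k<\rho(\hat a,A)\le8r_k\}$ partition $\{A\ne\hat a\}$. On $B_k$ the two labels are too far apart to share a center in $T_k$. With $p_k=\mathbb P(B_k)$, Lemma 3 gives

$$\mathbb EJ\ge\sum_k\frac{\alpha_kr_kp_k^2}{6\log n_k}.$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb E\rho(\hat a,A)\big)^2\le64\Big(\sum_kr_kp_k\Big)^2\le64\sum_k\frac{\alpha_kr_kp_k^2}{\log n_k}\sum_k\frac{r_k\log n_k}{\alpha_k}\le384\,\kappa\,\mathbb EJ.\qquad∎$$

### 3.3 Approximation Guarantee

We now bring in the fixed point. Because the incoming weights sum to one, the same bias can be added to every incoming message at the cost of a term of order $1-\gamma$. This step fails for ordinary BP.

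**Lemma 5.** If $\xi$ is $K$-isolating, then

$$\mathbb E\langle g_e(a_e)\rangle+\frac\gamma K(\mathbb E\tau)^2\le\delta.$$

*Proof.* Let $\phi_e=\min(f_e+\xi)$. Since $h_e(a,b)+\xi(b)\ge\xi(a)$, equation (1) gives $\mu_e+\xi\ge\phi_e$. Since $h_e(a,a)=0$, it also gives $\mu_e\le f_e$. Therefore $a_e$ minimizes $\mu_e+\xi$, and the minimum is $\phi_e$.

Put $J_e=\mu_e+\xi-\phi_e\ge0$. The definition of $f_e$ gives

$$\phi_e=g_e(a_e)+(1-\gamma)\xi(a_e)+\gamma\sum_{e'}P(e,e')\big(\phi_{e'}+J_{e'}(a_e)\big).$$

Averaging over $e$ and using $\langle\phi_{e'}\rangle=\langle\phi_e\rangle$, we obtain the identity

$$\langle g_e(a_e)\rangle+\gamma\langle J_{e'}(a_e)\rangle=(1-\gamma)\langle\phi_e-\xi(a_e)\rangle.\tag{3}$$

The bias varies by at most $D$, so $\phi_e-\xi(a_e)\le\min\mu_e+D$. The right side of (3) is therefore at most $\delta$.

The messages do not depend on $\xi$. We may thus apply Definition 4 with $f=\mu_{e'}$, $\hat a=a_{e'}$ and $A=a_e$. Together with Jensen's inequality, this gives

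$$K\,\mathbb E\langle J_{e'}(a_e)\rangle\ge\big\langle(\mathbb E\rho(a_e,a_{e'}))^2\big\rangle\ge(\mathbb E\tau)^2.$$

Taking expectations in (3) completes the proof. ∎

The main theorem combines these lemmas.

**Theorem 1.** Biased decoding with the bias from Lemma 4 returns a labeling $x$ with

$$\mathbb EU(x)+\frac{\gamma}{3600\,\kappa}\big(\mathbb EM(x)\big)^2\le\delta.\tag{4}$$

In particular, every metric labeling instance satisfies

$$L\le\min_y\mathcal E(y)\le\mathbb E\,\mathcal E(x)\le\delta+60\sqrt{\kappa\delta/\gamma}.$$

*Proof.* Lemmas 2, 4 and 5 give (4), since $9\cdot384\le3600$. Both terms on the left of (4) are non-negative, so each is at most $\delta$. The lower bound is Lemma 1. ∎

The smoothness term in (4) is squared, which suggests running CCBP with a stronger pairwise cost than the one in the target energy. The resulting error does not depend on the size of the unary costs.

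**Corollary 1.** Let $0<\eta\le D/2$ and $\lambda=30\sqrt{\kappa/\eta}$. Run CCBP and biased decoding with the metric $\lambda\rho$ and with $\gamma=1-\eta/D$. Measuring $M$ with the original metric, every labeling $y$ with $M(y)\le\eta$ satisfies

$$\mathbb E[U(x)+M(x)]\le U(y)+120\sqrt{\kappa\eta}.$$

*Proof.* Scaling the metric multiplies $M$, $D$ and $\kappa$ by $\lambda$. Since $\gamma\ge1/2$, inequality (4) and Lemma 1 give

$$\mathbb EU(x)+\frac{\lambda}{7200\kappa}(\mathbb EM(x))^2\le U(y)+2\lambda\eta.$$

Now apply $z\le\lambda z^2/(7200\kappa)+1800\kappa/\lambda$ with $z=\mathbb EM(x)$. ∎

**Example 3 (image restoration).** The model in [1] uses $h_{ij}(a,b)=\lambda\min(|a-b|^2,T)$ on $m$ consecutive integers, with $1\le T\le m-1$. The metric $\rho=\lambda\min(|a-b|,T)$ satisfies $\rho\le h_{ij}\le\sqrt T\rho$. Thus (4) and Proposition 1 give

$$\mathbb E\,\mathcal E(x)\le\delta+O\Big(T\sqrt{\lambda\delta\log(2m/T)/\gamma}\Big).$$

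### 3.4 Tightness

Next we show that the loss in Theorem 1 is present in the minimum energy itself, so no decoder can avoid it. We use the theorem of Erdős and Sachs [13]: for every $n\ge3$ there is a cubic graph with girth at least $n$ and at most $2^{n+1}$ vertices. High girth is the standard obstruction to low-diameter partitions, and it supplies the logarithm. Subdividing the edges supplies the square root.

**Theorem 2.** For every metric $\rho$ and every sufficiently small $\varepsilon>0$, there is a metric labeling instance with all degrees in $\{4,6\}$ such that

$$L\le\varepsilon\ \text{ for every }\gamma,\qquad\min_x\mathcal E(x)\ge\frac{\sqrt{\sigma\varepsilon}}{27}.$$

*Proof.* Take $X$ from Proposition 1. If $|X|<32$, let $R=0$ and let $H$ consist of two vertices joined by three edges. Otherwise let $R$ be the largest integer with $2^{2R+3}\le|X|$, and let $H$ be cubic with girth at least $2R+2$ and at most $|X|$ vertices. In both cases $\log|X|\le5(R+1)$, and balls of radius $R$ in $H$ contain no cycle. Identify the vertices of $H$ with distinct labels in $X$.

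Subdivide each edge of $H$ into a path with $\ell\ge2$ edges, obtaining a graph $H_\ell$. Form $G$ by replacing each vertex of $H_\ell$ with two copies and each edge with $K_{2,2}$. At a copy of a vertex $v$ of $H$, the *allowed* labels are the vertices of $H$ within graph distance $R$ of $v$. Allowed labels cost zero and the others cost $2|E|D$. All remaining nodes have zero unary cost.

*The minimum energy.* A labeling that uses a forbidden label has energy at least $D$. Consider any other labeling, and select one copy of each vertex of $H_\ell$. The edges of $H$ whose ends receive equal labels form a forest, because a cycle labeled $a$ would lie within distance $R$ of $a$. As $H$ is cubic, at least a third of its edges have differently labeled ends. The path replacing each such edge costs at least $\operatorname{sep}(X)$. Averaging over all selections gives

$$\min_x\mathcal E(x)\ge\frac{\operatorname{sep}(X)}{3\ell}.\tag{5}$$

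*The value.* Project the non-backtracking walk on $G$ to $H_\ell$. Say that a *crossing* begins at time $t$ if the walk is at a vertex of $H$ and its next visit to a vertex of $H$ is at a different one.

In the interior of a subdivided edge, the walk repeats its last step with probability $2/3$ and reverses it with probability $1/3$. Its position plus half its last step is therefore a martingale. On entering the path this quantity is $3/2$, and at the two ends it is $-1/2$ or $\ell+1/2$. So the walk reaches the far end first with probability $2/(\ell+1)$. The vertices of $H$ have stationary mass $1/\ell$. Hence a crossing begins at any given time with probability less than $2/\ell^2$.

Consider the strategy that starts with a vertex of $H$ as its label. It keeps its label until it reaches a vertex $v$ where that label is forbidden, and then switches to $v$. It pays no unary cost, and consecutive switches are separated by at least $R+1$ crossings. Lemma 1 gives

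$$L\le\frac{2\operatorname{diam}(X)}{(R+1)\ell^2}\le\frac{10\operatorname{diam}(X)}{\ell^2\log|X|}.$$

Choose the least $\ell$ for which the right side is at most $\varepsilon$. As $\varepsilon\to0$, inequality (5) and the choice of $X$ give $\min\mathcal E\ge(1-o(1))\sqrt{\sigma\varepsilon/720}$. Since $720<27^2$, the theorem follows. ∎

## 4 Arbitrary Potentials

In this section we drop the metric assumption and determine when a small value still implies a small minimum energy.

**Example 4 (spin glass).** Take two labels and $h_{ij}(a,b)=\mathbf 1[a=b]$ on a complete graph with at least three nodes, with no unary costs. A strategy that alternates labels pays nothing, so $L=0$. Every labeling has energy at least $1/3$.

Let $\Gamma$ be a finite family of pairwise costs, closed under transposition. After scaling, its values lie in $\{0\}\cup[1,h_{\max}]$ for some $h_{\max}\ge1$.

**Definition 5.** Non-empty lists $C_i\subseteq\Omega$ are *consistent* on $(i,j)$ if every $a\in C_i$ has some $b\in C_j$ with $h_{ij}(a,b)=0$. The family $\Gamma$ has *width one* if, on any graph with costs from $\Gamma$, lists that are consistent on all directed edges admit a labeling $x_i\in C_i$ of zero pairwise cost.

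Thus width one means that arc consistency solves the zero-cost problem with lists. The next proof uses a threshold on a logarithmic scale, as in the rounding of linear programs for such problems (see [8, 9]).

**Theorem 3.** Put $\delta=L+(1-\gamma)h_{\max}$. If $\Gamma$ has width one, then every instance with pairwise costs in $\Gamma$ and $\delta\le m^{-4}$ satisfies

$$\min_x\mathcal E(x)\le\frac{13\,h_{\max}\,m\ln(2m)}{\ln(1/\delta)}.$$

Otherwise some instance has $L=0$ for every $\gamma$ and $\min_x\mathcal E(x)>0$.

*Proof.* Suppose $\Gamma$ does not have width one, and take a counterexample with the fewest nodes. All degrees are at least two, since a solution on the remaining nodes would extend to a node of smaller degree. Set $g_i(a)=\mathbf 1[a\notin C_i]$. Then $\min\mathcal E>0$, while consistency provides an online strategy of zero cost.

Now suppose $\Gamma$ has width one. Let $A_t$ attain the minimum defining $\mu_{e_t}(A_{t-1})$ in (1), with fixed tie breaking. Then $(e_t,A_{t-1})$ is a finite Markov chain. By Cesàro averaging it has a stationary law with $e_t$ uniform, and we start it from this law. Equality holds in (2), and each message varies by at most $h_{\max}$. Hence $\mathbb Ec_0=(1-\gamma)z_0\le\delta$.

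Let $q_{ij}$ be the law of $(A_0,A_{-1})$ given $e_0=(i,j)$, and let $u_{ij}$ be its first marginal. Define

$$Q_{ij}(a,b)=q_{ij}(a,b)+q_{ji}(b,a),\qquad p_{ij}(a)=\sum_bQ_{ij}(a,b),\qquad p_i=\frac1{d(i)}\sum_{j\in N(i)}u_{ij}.$$

By stationarity, the second marginal of $q_{ji}$ is the average of $u_{ik}$ over $k\in N(i)\setminus j$. Therefore

$$p_{ij}\ge p_i,\qquad\frac1{d(i)}\sum_{j\in N(i)}p_{ij}=2p_i.\tag{6}$$

Draw $\ln\theta$ uniformly from $[\ln\sqrt\delta,-\ln m]$, an interval of length $\Lambda\ge\frac14\ln(1/\delta)$. The lists $C_i=\{a:p_i(a)\ge\theta\}$ are non-empty. Every labeling from these lists has $U(x)\le\mathbb Ec_0/\theta\le\sqrt\delta$.

If $a\in C_i$, then (6) gives a label $b$ with $Q_{ij}(a,b)\ge\theta/m$. So the lists are consistent on $(i,j)$ unless one of the following occurs.

- Some pair of positive cost has $Q_{ij}(a,b)\ge\sqrt\delta/m$. Such pairs have average total mass at most $2\delta$, so this affects at most a fraction $2m\sqrt\delta$ of the directed edges.
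- Some $b$ satisfies $p_j(b)<\theta\le m\,p_{ji}(b)$. By (6), this is impossible if $p_j(b)=0$. Otherwise its probability is at most $\Lambda^{-1}\ln\big(m\,p_{ji}(b)/p_j(b)\big)$. By (6) and Jensen's inequality, the average of this bound over $i\in N(j)$ is at most $\ln(2m)/\Lambda$.

Delete every edge that is inconsistent in either direction, and apply width one to the remaining graph. This gives

$$\min\mathcal E\le\sqrt\delta+2h_{\max}\Big(2m\sqrt\delta+\frac{m\ln(2m)}\Lambda\Big).$$

The claim follows from $\sqrt\delta\le1/\ln(1/\delta)$. ∎

The logarithmic rate cannot be improved in general. The next example is a pairwise version of the Horn instances of Guruswami and Zhou (2012) [14].

**Example 5.** Let $\Omega=\{0,1,2\}$. Take layers $t=0,\dots,n$ with nodes $(t,0)$ and $(t,1)$, and join consecutive layers completely. An edge from $(t,s)$ to the next layer costs one on the label pair $(2,s)$ and zero otherwise. These costs have width one, since the smallest labels of consistent lists form a solution.

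Charge one for labels other than $2$ in layer $0$, and one for label $2$ in layer $n$. In a labeling of zero cost, label $2$ would propagate to the last layer. Hence $\min\mathcal E\ge1/(4n)$.

Now give each node of layer $t$ the distribution $(w_t/2,w_t/2,1-w_t)$ with $w_t=2^{t-n}$. Since $w_{t+1}/2=w_t$, the distributions on each edge have a coupling of zero cost. The strategy that samples from these couplings pays only in layer $0$, so $L\le2^{-n}$.

## 5 Discussion

We have quantified what CCBP gives up in exchange for converging on every graph. For metric costs the loss is a square root, with a coefficient governed by the covering numbers of the labels. Over all costs of width one the worst-case loss is inverse logarithmic, and beyond width one the value can vanish on instances of positive energy.

Example 1 and Theorem 1 also separate the messages from the way they are decoded. The same fixed point that yields the worst labeling under the usual rule yields a good one after a common bias is added. The bias is a single vector of $m$ numbers, and it can be resampled without rerunning the algorithm.

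Our constants are not optimized, and the bounds are informative only when the relevant energy per edge is small. For a general metric, Theorems 1 and 2 leave a gap of order $\log\log m$. We do not know the exact order of the best constant for every metric.

## References

[1] A. Grim and P. Felzenszwalb. Convex combination belief propagation. arXiv:2105.12815, 2021.

[2] N. Alon. Eigenvalues and expanders. *Combinatorica* 6, 1986.

[3] P. Felzenszwalb and B. Svaiter. Diffusion methods for classification with pairwise relationships. *Quarterly of Applied Mathematics* 77, 2019.

[4] B. Frey and R. Koetter. Exact inference using the attenuated max-product algorithm. In *Advanced Mean Field Methods*, MIT Press, 2001.

[5] Y.-Y. Jian and H. Pfister. Convergence of weighted min-sum decoding via dynamic programming on trees. *IEEE Transactions on Information Theory* 60, 2014.

[6] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49, 2002.

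[7] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69, 2004.

[8] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. *ITCS*, 2012.

[9] V. Dalmau and A. Krokhin. Robust satisfiability for CSPs: hardness and algorithmic results. *ACM Transactions on Computation Theory* 5, 2013.

[10] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013. arXiv:1307.3692.

[11] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 1967.

[12] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

[13] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12, 1963.

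[14] V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing* 8, 2012.

[15] C. Coester and A. Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.

## Appendix A: Covering Numbers

*Proof of Proposition 1.* (1) The first bound follows from $\mathcal N\le m$ and $(\sum_{k\ge3}2^{-k/2})^2<3/2$. Since $\mathcal N(r)\ge2$ for $r<D/2$, we have $\sigma\ge D/2$. Hence

$$r_k\log\mathcal N(r_k)\le\sigma\min(1,2^{-k-1}\log m).$$

Take square roots and sum. The terms with $k\le\log\log m$ contribute at most $\sqrt\sigma\log\log m$, and the others contribute less than $3\sqrt\sigma$.

(2) Let $\sigma_0$ be the maximum of $\operatorname{sep}(X)^2\log|X|/\operatorname{diam}(X)$ over sets with $|X|\ge2$. In a ball of radius $2r$, take a maximal set $X$ whose pairwise distances exceed $r$. Its diameter is at most $4r$, so $\log|X|\le4\sigma_0/r$. The balls of radius $r$ around $X$ cover the larger ball. Thus

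$$\log\mathcal N(r)\le\log\mathcal N(2r)+4\sigma_0/r.$$

Iterating gives $r\log\mathcal N(r)\le8\sigma_0$.

(3) Here $D=T$, and $\mathcal N(r)\le2m/r$ for $r<T$. Therefore

$$\sqrt\kappa\le\sum_{k\ge3}\sqrt{2^{-k}T\big(k+\log(2m/T)\big)}=O\Big(\sqrt{T\log(2m/T)}\Big).$$

Similarly $\sigma\le\sup_{r<T}r\log(2m/r)=O(T\log(2m/T))$. In the other direction, $\kappa$ and $\sigma$ are both at least $r_1\log\mathcal N(r_1)$, where $r_1=T/8$ and $\mathcal N(r_1)\ge\max(2,4m/(5T))$. ∎

## Appendix B: Metrical Task Systems

In a metrical task system with Markov requests, an irreducible finite chain $(e_t)$, started in stationarity, presents costs $g_{e_t}:\Omega\to[0,\infty)$. An online strategy pays $g_{e_t}(A_t)$ for service and $\rho(A_t,A_{t-1})$ for movement. Coester and Tudose (2026) compute nearly optimal strategies, which depend on the server's previous position [15]. Our argument bounds the price of ignoring that position.

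**Theorem 4.** Suppose an online strategy has long-run expected service cost at most $u$ and movement cost at most $s$ per step. Then there is a map $e\mapsto a_e$ such that the strategy $A_t=a_{e_t}$ costs at most $u+20\sqrt{\kappa s}$ per step. For every metric and all sufficiently small $s$, there are instances with $u=0$ in which every such map costs at least $\sqrt{\sigma s}/81$.

*Proof.* The proofs of Lemmas 1 and 5 use only that $P$ is stochastic and that $\langle\cdot\rangle$ is a stationary average. Apply them to the given chain with $h_e=\lambda\rho$, and let $K=384\kappa$. Measuring $\tau$ with the original metric, we obtain

$$\mathbb E\langle g_e(a_e)\rangle+\frac{\gamma\lambda}K(\mathbb E\tau)^2\le u+\lambda s+(1-\gamma)\lambda D.$$

Hence some map costs at most $u+\lambda s+(1-\gamma)\lambda D+K/(4\gamma\lambda)$. There are finitely many maps, so we may let $\gamma\to1$ and take the infimum over $\lambda$. The result is $u+\sqrt{Ks}\le u+20\sqrt{\kappa s}$.

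For the lower bound, take the instance of Theorem 2 with $\varepsilon=s$ and $H$ connected. Its non-backtracking chain is irreducible, since $G$ is connected with minimum degree four. The strategy in that proof has no service cost and has movement cost at most $s$. By Lemma 2, every map satisfies $\langle g_e(a_e)\rangle+3\tau\ge\min\mathcal E\ge\sqrt{\sigma s}/27$. ∎
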